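# On the Points at Which Flat Two-Input Systems Cannot Be Linearized by Prolongations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near generic points, an $(x,u)$-flat system with two inputs becomes static feedback linearizable after one stage, consisting of an invertible static feedback followed by prolongations. We study the remaining points at which the flat output is still regular. If the system, the flat output and the parameterization are analytic, then $d$ stages suffice locally outside a set of codimension at least two, where $d$ is the dimension of the dynamic extension belonging to the flat output. This is optimal, even if arbitrary smooth time-invariant feedbacks, prolongation orders and linearizing outputs are admitted. For every $d\ge2$, a polynomial system needs all $d$ stages on a hyperplane. Another polynomial system, with four states, is globally linearizable by a polynomial endogenous dynamic feedback, yet on a subspace of codimension two no finite number of stages linearizes it. For smooth systems, the flat output values at which this happens can form any closed nowhere dense subset of the plane.

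## 1. Introduction

Flat systems, which go back to Fliess, Lévine, Martin and Rouchon, see Fliess et al. (1995, 1999), are control systems whose trajectories can be written down without integration. We consider smooth systems
$$\dot x=f(x,u)\tag{1}$$
with $n$ states, two inputs and $\operatorname{rank}(\partial_uf)=2$. Let subscripts count time derivatives. A pair of functions $y=\varphi(x,u,u_1,\ldots)$ is a flat output near a point if, near that point, $y$ and its derivatives have independent differentials and
$$x=F_x(y_{[R-1]}),\qquad u=F_u(y_{[R]})\tag{2}$$
with smooth maps $F_x,F_u$. Here $y_{[R]}$ collects the derivatives of $y^j$ up to order $r_j$, and $R=(r_1,r_2)$ is minimal. The system is $x$-flat or $(x,u)$-flat if $\varphi$ can be chosen as a function of $x$ or of $(x,u)$. The number $d=r_1+r_2-n$ is the least dimension of an endogenous dynamic feedback that makes $y$ a linearizing output, see e.g. Hartl et al. (2026).

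The simplest dynamic feedbacks are prolongations, that is, integrators placed in front of the inputs. Prolongations of the original inputs are treated in Sluis and Tilbury (1996) and Lévine (2023). Gstöttner et al. (2019) proved that an $(x,u)$-flat two-input system becomes static feedback linearizable after a static feedback and $d$ prolongations of one new input, and they derived a tracking control from this. Their construction needs a well-defined relative degree, so it applies at generic points. Hartl et al. (2026) study systems with more inputs, again at generic points. Nicolau et al. (2025) allow a new feedback before each prolongation and show that, for two inputs, linearizability in this sense is equivalent to flatness. They assume constant ranks, which restricts the result to an open dense set. A related theory under regularity assumptions is given in Clelland and Hu (2020).

An equilibrium need not be generic, and a reference trajectory may have to cross a hypersurface of non-generic points. We therefore ask whether these results hold wherever the system is flat. Singularities of the flat output itself, as in Kaminski et al. (2019), play no role here: all our examples have a global flat output.

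A *stage* consists of a smooth, time-invariant, invertible static feedback, followed by any number of prolongations of each new input. The *depth* $\rho(p)$ at a point $p=(x,u,u_1,\ldots)$ is the least number of stages, defined near $p$, that produce a system which is static feedback linearizable near the corresponding point. The linearizing output is not prescribed. If no number of stages suffices, $\rho(p)=\infty$. The theorem of Gstöttner et al. (2019) gives $\rho\le1$ at generic points. We prove the following.

* For an analytic system with an analytic $(x,u)$-flat output and parameterization, locally $\rho\le d$ outside a set of codimension at least two (Theorem 5).
* The bound $d$ cannot be lowered. For every $d\ge2$, a polynomial $x$-flat system has $\rho=d=n-2$ on a hyperplane (Theorem 6).
* The codimension cannot be raised. For every even $n\ge4$, a polynomial $x$-flat system has $\rho=\infty$ on a subspace of codimension two. Elsewhere $(n-2)/2$ prolongations suffice, while every flat output near the origin has $d\ge n-2$ (Theorem 7).
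* Analyticity cannot be dropped. For every closed nowhere dense $C\subset\mathbb R^2$, a smooth $x$-flat system with four states has $\rho=\infty$ exactly where $y\in C$ (Theorem 8).

These examples are consistent with the generic theorems above, but they show that the two-input theorems fail pointwise. We know of no earlier example of a system that is flat at a point and cannot be linearized there by successive prolongations.

The lower bounds combine the ruled manifold criterion of Sluis (1993) and Rouchon (1994) with a version of the tree of lattices in Serre (1980). We apply the latter to filtrations of the kind used in Delaleau and Pereira da Silva (1998). The construction in Theorem 7, which multiplies a vector field by one of its invariants, is modeled on the automorphism of Nagata (1972). The facts we need about rulings and trees are proved below.

Section 2 fixes the notation, and Section 3 develops the tools. Section 4 contains the main results, and Section 5 their consequences for tracking control.

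## 2. Notation

We work on the space $\mathcal M$ with coordinates $(x,u,u_1,\ldots)$ and the product topology. Functions and 1-forms depend locally on finitely many coordinates. The time derivative is
$$D=\sum_i f^i\partial_{x^i}+\sum_{j,\alpha}u^j_{\alpha+1}\partial_{u^j_\alpha},$$
and it acts on 1-forms as the Lie derivative. We write $h_\alpha=D^\alpha h$, $h_{[a,b]}=(h_a,\ldots,h_b)$, which is empty for $b<a$, and $h_{[b]}=h_{[0,b]}$. For $A=(a_1,a_2)\in\mathbb Z^2$ we put $y_{[A]}=(y^1_{[a_1]},y^2_{[a_2]})$, $y_A=(y^1_{a_1},y^2_{a_2})$, $A+c=(a_1+c,a_2+c)$ and $\#A=a_1+a_2$. Derivatives of negative order are omitted. Superscripts on functions are labels, and powers are written with parentheses. On $\mathbb R^2$ we use the scalar product $\langle\cdot,\cdot\rangle$ and the rotation $J$ by $\pi/2$.

All codistributions have constant rank on their domains. An inclusion between two of them therefore passes from a set to those limit points at which both are defined. This is what we mean by "by continuity".

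If $y$ is a flat output, then $(y,y_1,\ldots)$ are local coordinates on $\mathcal M$. We call $y$ *global* if these are global coordinates taking arbitrary values, and *polynomial* if $\varphi$, $F_x$ and $F_u$ are polynomial. If $y^j_\alpha$ is the highest derivative of $y^j$ in a function $h$, then $Dh$ contains $y^j_{\alpha+1}$ with coefficient $\partial h/\partial y^j_\alpha$. Hence, locally,
$$h\text{ is a function of }y_{[A]}\iff Dh\text{ is a function of }y_{[A+1]},\tag{3}$$
and in this case $Dh$ is affine in $y_{A+1}$.

## 3. Preliminaries

We use the following known result.

**Lemma 1** (Gstöttner et al., 2019). *Let $y=\varphi(x,u)$ be a flat output of (1), and let $K=(k_1,k_2)$ be its relative degrees, so that $y_{[K-1]}$ depends only on $x$ and $\partial_uy^j_{k_j}\ne0$. Then, near generic points, $d=n-\#K$ and $R=K+d$, and $(x,y^1_{[k_1,r_1-1]})$ is related to $y_{[R-1]}$ by a diffeomorphism.*

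A *realization* $S=(\xi,\nu)$ of (1) on an open subset of $\mathcal M$ consists of functions $\xi$ and $\nu=(\nu^1,\nu^2)$ such that $(\xi,\nu,\nu_1,\ldots)$ are local coordinates and
$$D\xi=g(\xi,\nu),\qquad\operatorname{rank}(\partial_\nu g)=2.$$
Every stage maps realizations to realizations. A realization is static feedback linearizable if, up to a state transformation and an invertible static feedback, it has the form $(y_{[A]},y_{A+1})$.

To $S$ we attach the codistributions
$$S_\ell=\operatorname{span}\{\mathrm d\xi_{[k]}\}=\operatorname{span}\{\mathrm d\xi,\mathrm d\nu_{[k-1]}\},\qquad \ell=\dim(\xi)+2k,\quad k\ge0.$$
They are indexed by their rank, and $\ell$ is always understood to have the appropriate parity. They are unaffected by state transformations and static feedbacks. A *total* prolongation, in which both inputs are prolonged once, merely omits the first of them.

We write $S\sim T$ on an open set $V$ if $S_\ell=T_\ell$ on $V$ for all large $\ell$. Looking at the highest differential $\mathrm d\nu_k$ in a 1-form $\omega$ shows that $\omega$ is a section of $S_\ell$ if and only if $D\omega$ is a section of $S_{\ell+2}$. Consequently,
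$$S\sim T\text{ on }V\ \Longrightarrow\ S_\ell=T_\ell\text{ on }V\text{ whenever both are defined.}\tag{4}$$

We call $S$ and $T$ *adjacent* on $V$ if $S_\ell\subset T_{\ell+1}\subset S_{\ell+2}$ on $V$ for all large $\ell$. This relation is symmetric. For example, let $w(\xi,\nu)$ satisfy $\partial_\nu w\neq0$. Introducing $w$ as an input and prolonging it once gives a realization $T$ with state $(\xi,w)$, which we call the *prolongation of $w$*. It is adjacent to $S$, since
$$T_{\ell+1}=S_\ell+\operatorname{span}\{\partial_\nu w\,\mathrm d\nu_k\},\qquad\ell=\dim(\xi)+2k.\tag{5}$$

A *walk* on $V$ is a finite sequence of realizations $S^0,\ldots,S^L$, taken up to $\sim$, in which consecutive members are adjacent. We speak of its vertices and edges. At a point $q$, the two neighbors of $S^i$ define lines $S^{i\pm1}_{\ell+1}/S^i_\ell$ in the plane $S^i_{\ell+2}/S^i_\ell$. The walk *turns back* at $S^i$ at the point $q$ if these lines coincide.

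This condition does not depend on the large index $\ell$. Indeed, $D$ induces a pointwise isomorphism from the plane for $\ell$ to the plane for $\ell+2$, which maps the two lines to the corresponding lines. The condition is also closed in $q$. A walk is *straight* on $V$ if it turns back at no vertex and no point of $V$.

Every stage yields a straight walk. To see this, let the new inputs $\bar\nu^1,\bar\nu^2$ be prolonged $a_1\ge a_2$ times. Let $S^i$, $0\le i\le a_1-a_2$, result from prolonging $\bar\nu^1$ alone $i$ times. The last vertex is equivalent to the result of the stage. At an interior vertex $S^i$, the successor is the prolongation of the first input and the predecessor is equivalent to the prolongation of the second. By (5), the two lines differ. A sequence of $s$ stages thus gives a walk made of $s$ straight pieces.

**Lemma 2.** *Let a walk on a nonempty open set $V$ consist of finitely many straight pieces. On some nonempty open subset of $V$, it can be made straight by repeatedly deleting two consecutive edges, without changing its ends. The surviving edges of each piece are consecutive in that piece.*

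**Proof.** We use induction on the length. If there is a point at which the walk turns back nowhere, it is straight near this point. Otherwise $V$ is covered by finitely many relatively closed sets, namely the sets on which the walk turns back at $S^i$. One of them has an interior, and there $S^{i-1}\sim S^{i+1}$.

Delete the two edges at $S^i$. Since the pieces are straight, these are the last edge of one piece and the first edge of the next. What remains is a shorter walk of the same kind. $\square$

We call a function $w(\xi,\nu)$ *forced* for $S$ on $V$ if, at every point of $V$, we have $\partial_\nu w\ne0$ and
$$\partial_\nu^2g(\eta,\eta)\in\operatorname{im}(\partial_\nu g)\ \Longrightarrow\ \partial_\nu w\,\eta=0\qquad\text{for all }\eta\in\mathbb R^2.\tag{6}$$
The next lemma explains the name. It allows us to treat all linearizing outputs at once.

**Lemma 3.** *Let $S^0,\ldots,S^L$ be a straight walk on $V$ that ends in a static feedback linearizable realization. If $w$ is forced for $S^0$ on $V$, then $L\ge1$ and $S^1$ is equivalent to the prolongation $T$ of $w$.*

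**Proof.** Write $S^0=(\xi,\nu)$ and $\ell=\dim(\xi)+2k$, and let $y$ be a linearizing output of $S^L$. There is an $A\in\mathbb Z^2$ such that, for all large $k$,
$$S^0_\ell\subset S^L_{\ell+L}=\operatorname{span}\{\mathrm dy_{[A+k]}\}.$$
By (3), $\xi$ is a function of $y_{[A]}$, and $g(\xi,\nu)=D\xi$ is a function of $y_{[A+1]}$ that is affine in $y_{A+1}$. Since $\partial_\nu g$ has rank two, $\nu$ is a function of $y_{[A+1]}$ as well.

Let $\tau$ be one of the coordinates $y_{A+1}$, and put $\eta=\partial_\tau\nu$. Differentiating $g(\xi,\nu)$ twice with respect to $\tau$ gives
$$\partial_\nu^2g(\eta,\eta)+\partial_\nu g\,\partial_\tau^2\nu=0.$$
By (6), $\partial_\tau w=0$. Hence $w$ is a function of $y_{[A]}$, and
$$T_{\ell+1}\subset S^L_{\ell+L}\cap S^0_{\ell+2}.\tag{7}$$
Comparing ranks shows that $L\ge1$.

For $1\le i<L$, straightness gives $S^{i+1}_{\ell+i+1}\cap S^{i-1}_{\ell+i+1}=S^i_{\ell+i}$, and adjacency gives $S^0_{\ell+2}\subset S^{i-1}_{\ell+i+1}$. Therefore
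$$S^{i+1}_{\ell+i+1}\cap S^0_{\ell+2}=S^i_{\ell+i}\cap S^0_{\ell+2}.$$
The right-hand side of (7) thus equals $S^1_{\ell+1}\cap S^0_{\ell+2}=S^1_{\ell+1}$. Equality of ranks yields $T_{\ell+1}=S^1_{\ell+1}$. $\square$

A unit vector $e\in\mathbb R^2$ is a *limit direction* at $p$ if there are points $q^i\to p$ and functions $w^i(x,u)$, forced for (1) near $q^i$, such that the values of $\partial_uw^i/|\partial_uw^i|$ at $q^i$ converge to $e$.

**Lemma 4.** *If there are infinitely many limit directions at $p$, then no walk on a neighborhood of $p$ joins (1) to a static feedback linearizable realization. In particular, $\rho(p)=\infty$.*

**Proof.** Suppose that $S^0,\ldots,S^L$ is such a walk. Each single edge is a straight piece, so Lemma 2 applies. Fix $\ell=n+2k+1$ larger than the state dimensions of all $S^a$.

Let $e$, $q^i$, $w^i$ be as above, with $i$ large. By Lemmas 2 and 3, every neighborhood of $q^i$ contains a nonempty open set on which some $S^a$ is equivalent to the prolongation of $w^i$. By (4) and (5), on this set
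$$S^a_\ell=\operatorname{span}\{\mathrm dx,\mathrm du_{[k-1]},\partial_uw^i\,\mathrm du_k\}.$$
There are only finitely many indices $a$, so by continuity this equation holds at $q^i$ for some $a$. One index occurs for infinitely many $i$, and for it
$$S^a_\ell(p)=\operatorname{span}\{\mathrm dx,\mathrm du_{[k-1]},\langle e,\mathrm du_k\rangle\}.$$
This determines $e$ up to sign. Hence there are at most $2(L+1)$ limit directions, a contradiction. $\square$

## 4. Main results

We first extend the generic result in the analytic case. The three subsequent constructions show that the number of stages, the codimension and the hypothesis of analyticity cannot be improved.

### 4.1 Linearization outside a set of codimension two

**Theorem 5.** *Let (1) have a flat output $y=\varphi(x,u)$ near $p$, and let $f,\varphi,F_x,F_u$ be analytic. There is an analytic set $Z$ of codimension at least two in the variables $y_{[R-1]}$ with the following property. At every point near $p$ with $y_{[R-1]}\notin Z$, the system becomes static feedback linearizable, with linearizing output $y$, after $d=\#R-n$ stages with one prolongation each. If $d\le1$, then $Z$ is empty.*

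**Proof.** Let $k_j$ be the first order for which $y^j_{k_j}$ is not a function of $x$ alone. By analyticity, Lemma 1 applies on an open dense subset of a connected neighborhood of $p$, with the same $K$ and $R$ throughout. Using (2), regard $x$ as a function on a ball $\Omega$ with coordinates $y_{[R-1]}$. By Lemma 1, none of the analytic forms
$$\omega^j=\mathrm dx^1\wedge\cdots\wedge\mathrm dx^n\wedge\mathrm dy^1_{k_1}\wedge\cdots\wedge\mathrm dy^1_{k_1+j-1},\qquad0\le j\le d,$$
vanishes identically.

Divide the coefficients of $\omega^j$ by their greatest common divisor in the ring of convergent power series at $p$, and shrink $\Omega$. The resulting coefficients are coprime, also over $\mathbb C$. Their common zeros therefore form an analytic set $Z^j$ of codimension at least two. Put $Z=\bigcup_jZ^j$. The form $\omega^0$ has no zeros, and $\omega^d$ has only one coefficient. Thus $Z^0$ and $Z^d$ are empty, which proves the last assertion.

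Outside $Z$, the divided forms are nonzero and, by continuity, decomposable. They define codistributions $P^j$ of rank $n+j$, and on an open dense set
$$P^j=\operatorname{span}\{\mathrm dx,\mathrm dy^1_{[k_1,k_1+j-1]}\}.$$
By continuity, the $P^j$ are integrable and
$$\operatorname{span}\{\mathrm dx\}=P^0\subset P^1\subset\cdots\subset P^d=\operatorname{span}\{\mathrm dy_{[R-1]}\}.$$

Let $q$ be a point with $y_{[R-1]}\in\Omega\setminus Z$. Suppose that $j<d$ stages have produced a realization $S=(\xi,\nu)$ near $q$ with $S_{n+j}=P^j$. For $j=0$ this is (1). On the dense set we have $\mathrm dy^1_{k_1+j}\in S_{n+j+2}$. For $j=0$ this holds because $y^1_{k_1}$ is a function of $(x,u)$, and for $j>0$ it follows by differentiating $\mathrm dy^1_{k_1+j-1}\in S_{n+j}$. By continuity,
$$P^{j+1}\subset S_{n+j+2}=\operatorname{span}\{\mathrm d\xi,\mathrm d\nu\}$$
near $q$.

The Frobenius theorem provides a function $w$ with $P^{j+1}=\operatorname{span}\{\mathrm d\xi,\mathrm dw\}$. It follows that $w=w(\xi,\nu)$ and $\partial_\nu w\ne0$ at $q$. The prolongation of $w$ is the next stage. After $d$ stages, the state is related to $y_{[R-1]}$ by a local diffeomorphism. $\square$

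By Lemma 1, $d\le n$, and $d\le n-2$ for an $x$-flat output. Analytic $x$-flat systems with at most three states therefore have depth at most one wherever the hypotheses of Theorem 5 hold. In this sense, the four-state members of the next two families are as small as possible.

### 4.2 Systems that need all stages on a hyperplane

Let $d\ge2$ and $n=d+2$. Define $\dot x=f(x,u)$ on $\mathbb R^n$ recursively by
$$\begin{aligned}f^d&=u^1,\qquad f^{d+1}=u^2,\\ f^j&=x^{j+2}+x^1f^{j+1},\qquad j=d-1,\ldots,1,\\ f^n&=x^2+(f^1)^2.\end{aligned}\tag{8}$$
For $d=2$ this is
$$\dot x^1=x^3+x^1u^1,\quad\dot x^2=u^1,\quad\dot x^3=u^2,\quad\dot x^4=x^2+(x^3+x^1u^1)^2.$$

**Theorem 6.** *The system (8) has the global polynomial flat output $y=(x^1,x^n)$, with $\#R-n=d$. Its depth is at most one where $x^1\ne0$, and it equals $d$ at every point with $x^1=0$.*

**Proof.** The equations (8) are equivalent to
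$$x^2=y^2_1-(y^1_1)^2,\qquad x^{j+2}=Dx^j-y^1Dx^{j+1}\quad(1\le j<d),\qquad u=(Dx^d,Dx^{d+1}).$$
This is a global polynomial parameterization with $R=(d+1,d+1)$. We have $\partial_{u^1}f^1=(x^1)^{d-1}$, so $y^1_1=f^1$ can be introduced as an input where $x^1\ne0$. Prolonging it $d$ times gives a state consisting of $2d+2$ independent functions of $y_{[R-1]}$. Hence $\rho\le1$ there.

*The upper bound.* For $1\le i\le d$, let $T^i$ have the state $(x^1,\ldots,x^{i+1},x^n)$ and the input $\nu=(Dx^i,Dx^{i+1})$. Then $T^d$ is (8), and $T^1$ is
$$\dot x^1=\nu^1,\qquad\dot x^2=\nu^2,\qquad\dot x^n=x^2+(\nu^1)^2.\tag{9}$$
For $i<d$, the system $T^{i+1}$ arises from $T^i$ as the prolongation of
$$x^{i+2}=\nu^1-x^1\nu^2.$$
Thus all $T^i$ are realizations on the whole of $\mathcal M$. Let $T^0$ be the prolongation of $\nu^1$ in $T^1$. Its state is equivalent to $(y,y_1)$, so it is static feedback linearizable.

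For $i\ge2$, the relation $Dx^{i-1}=x^{i+1}+x^1Dx^i$ identifies the prolongation of $\nu^1$ in $T^i$ with the total prolongation of $T^{i-1}$. Starting from (8), we can therefore prolong $Dx^d,D^2x^{d-1},\ldots,D^dx^1$ in turn. These $d$ stages end in an iterated total prolongation of $T^0$, and so $\rho\le d$ everywhere.

The same identifications show that $T^d,\ldots,T^0$ is a walk. By (5), its two lines at an interior vertex $T^i$ are spanned by $\mathrm d\nu^1_k-x^1\mathrm d\nu^2_k$ and $\mathrm d\nu^1_k$. The walk is thus straight where $x^1\ne0$, and it turns back at every interior vertex where $x^1=0$.

*The lower bound.* Let $x^1=0$ at $p$, and suppose that $s<d$ stages linearize (8) near $p$. They give a walk $W$ that starts at $T^d$ and has $s$ straight pieces. By Lemma 2, every neighborhood of $p$ contains a nonempty open set $V$, on which $x^1\ne0$, such that $W$ reduces to a straight walk $W'$ on $V$.

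We claim that, after shrinking $V$, the walk $W'$ begins with $T^d,\ldots,T^0$. Let $i$ be minimal such that $W'$ begins with $T^d,\ldots,T^i$ on some nonempty open subset of $V$, and replace $V$ by that subset. Suppose that $i\ge1$, and let $W''$ be the remainder of $W'$, starting at $T^i$. If $W''$ has an edge, its second vertex is not equivalent to $T^{i-1}$. After shrinking $V$, it then differs from $T^{i-1}$ at every point.

Consequently, $T^1,\ldots,T^i$ followed by $W''$ is a straight walk from $T^1$ to a static feedback linearizable realization. The function $\nu^1$ is forced for (9), because $\partial_\nu^2g(\eta,\eta)=(0,0,2(\eta^1)^2)$ lies in the image of $\partial_\nu g$ only if $\eta^1=0$. By Lemma 3, this walk has a second vertex, and that vertex is $T^0$. For $i=1$ this contradicts the minimality of $i$. For $i\ge2$ it gives $T^2\sim T^0$, which is false where $x^1\ne0$. The claim follows.

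Since $s<d$, two consecutive edges among the first $d$ edges of $W'$ come from the same stage. By Lemma 2, they are consecutive in that stage. Hence there are three consecutive vertices $S^{a-1},S^a,S^{a+1}$ of one stage and an index $1\le i<d$ with
$$S^{a-1}\sim T^{i+1},\qquad S^{a+1}\sim T^{i-1}\qquad\text{on }V.$$
There are finitely many pairs $(a,i)$, so one pair occurs for sets $V$ in arbitrarily small neighborhoods of $p$. By (4) and continuity, for all large $\ell$,
$$S^{a-1}_\ell(p)=T^{i+1}_\ell(p)=T^{i-1}_\ell(p)=S^{a+1}_\ell(p).$$
The middle equality holds because $x^1=0$ at $p$. Thus the walk of a single stage turns back at $p$, which is impossible. $\square$

### 4.3 Systems for which no number of stages suffices

Let $N\ge1$. We take the state $x=(z^0,\ldots,z^N)$ with $z^i\in\mathbb R^2$, so that $n=2N+2$, and write $z^{N+1}=u$. Consider
$$\dot z^i=z^{i+1}+(v)^2Jz^i\quad(0\le i\le N),\qquad v=\frac12\sum_{i=0}^{N+1}\binom{N+1}{i}\langle z^i,z^{N+1-i}\rangle.\tag{10}$$
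This is a planar chain of integrators seen from a rotating frame, whose angular velocity is itself invariant under rotations. The origin is an equilibrium with a controllable linear approximation.

**Theorem 7.** *The system (10) has the global polynomial flat output $y=z^0$, with $\#R-n=2N$. Moreover:*

*(a) Where $z^0\ne0$, one stage with $N$ prolongations makes it static feedback linearizable.*

*(b) At every point with $z^0=0$, its depth is infinite.*

*(c) Every smooth flat output near the origin of $\mathcal M$, even one that depends on derivatives of $u$, has $\#R-n\ge2N$.*

**Proof.** Put $b=(Jz^0,\ldots,Jz^N)$. Since $\partial_uv\,\eta=\langle z^0,\eta\rangle$, we have
$$\partial_uf\,\eta=(0,\ldots,0,\eta)+2v\langle z^0,\eta\rangle b,\qquad\partial_u^2f(\eta,\eta)=2\big(\langle z^0,\eta\rangle\big)^2b.\tag{11}$$
If $\partial_uf\,\eta=0$, the first block gives $v\langle z^0,\eta\rangle=0$, and the last block then gives $\eta=0$. So $\partial_uf$ has rank two everywhere.

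Since $J$ is skew-symmetric,
$$D\langle z^i,z^j\rangle=\langle z^{i+1},z^j\rangle+\langle z^i,z^{j+1}\rangle,\qquad i,j\le N,\tag{12}$$
and the same rule holds for $\langle Jz^i,z^j\rangle$. With $h=\langle y,y\rangle/2$, it follows that $h_{[N]}$ depends only on $x$ and that $v=h_{N+1}$. Hence
$$z^i=\big(D-(h_{N+1})^2J\big)^iy,\qquad0\le i\le N+1.\tag{13}$$
Conversely, define $z^i$ by (13) for an arbitrary curve $y$. Then (12) holds again, so $v=h_{N+1}$, and (10) is satisfied. Thus $y$ is a global polynomial flat output. Its generic relative degrees are $K=(1,1)$, and Lemma 1 gives $\#R-n=2N$.

(a) Near a point with $z^0\ne0$, let $\theta$ be the polar angle of $z^0$, and put $\gamma=\langle Jz^0,z^1\rangle$. Then $\gamma_{[N-1]}$ depends only on $x$, and
$$D\theta=\frac{\gamma}{2h}+(v)^2.\tag{14}$$
Introduce $v$ as an input and prolong it $N$ times. The new state $(x,v_{[N-1]})$ has dimension $3N+2$. By (14), the $3N+2$ functions $h_{[2N]},\theta_{[N]}$ depend only on this state. They are independent because $(h,\theta)$ is a flat output. Hence $(h,\theta)$ is a linearizing output of the prolonged system.

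(b) Let $z^0\ne0$ and $\partial_u^2f(\eta,\eta)=\partial_uf\,\bar\eta$. The first block in (11) gives $(\langle z^0,\eta\rangle)^2=v\langle z^0,\bar\eta\rangle$. The last block then gives $\bar\eta=0$, and so $\langle z^0,\eta\rangle=0$. Thus $v$ is forced wherever $z^0\ne0$. Its normalized gradient with respect to $u$ is $z^0/|z^0|$. At a point with $z^0=0$, every unit vector is therefore a limit direction, and Lemma 4 applies.

(c) Let $\tilde y$ be a flat output near the origin, with multi-index $\tilde R$, and put $Y=\operatorname{span}\{\mathrm d\tilde y_{[\tilde R-1]}\}$. We first show that
$$\mathrm dv,\ldots,\mathrm dv_{N-1}\in Y\qquad\text{where }z^0\ne0.\tag{15}$$
On a small neighborhood of such a point, define the order of a nonconstant function as the least $c\in\mathbb Z$ for which it is a function of $\tilde y_{[\tilde R-1+c]}$. By (3), $D$ raises the order by exactly one. Since $\gamma_{N-1}$ is a function of $x$, the order of $\gamma$ is at most $1-N$.

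Suppose that $v$ has order $c>1-N$. Then $\gamma$, $h$ and $h_N$ have order less than $c$. By (14), so does $\theta$. Hence $D\theta$ and $v=Dh_N$ are affine in $\tilde y_{\tilde R-1+c}$. Differentiating (14) twice with respect to any one of these coordinates, say $\tau$, gives $(\partial_\tau v)^2=0$. This contradicts the definition of $c$. So $v$ has order at most $1-N$, which proves (15).

Let $I$ be the polynomial ideal generated by the components of $z^1,\ldots,z^N,u,u_1,\ldots$. The derivative $D$ maps all polynomials into $I$, and therefore $v_\alpha\equiv\langle z^0,u_\alpha\rangle$ modulo the square of $I$. Consider the equilibrium at which $z^0=\varepsilon e$, with $|e|=1$ and small $\varepsilon\ne0$, and all other coordinates vanish. There $\mathrm dv_\alpha=\varepsilon\langle e,\mathrm du_\alpha\rangle$, so (15) gives $\langle e,\mathrm du_\alpha\rangle\in Y$ for $\alpha<N$.

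Letting $\varepsilon\to0$ for two independent vectors $e$, we find that $Y$ contains $\mathrm du_{[N-1]}$ at the origin. It also contains $\mathrm dx$. Hence $\#\tilde R=\operatorname{rank}(Y)\ge n+2N$. $\square$

### 4.4 Smooth systems

**Theorem 8.** *For every closed nowhere dense set $C\subset\mathbb R^2$, there is a smooth two-input system with state $(y,z)\in\mathbb R^2\times\mathbb R^2$ and global flat output $y$ whose depth is infinite where $y\in C$ and at most one where $y\notin C$.*

**Proof.** For empty $C$ take a linear system. Otherwise, choose a dense sequence $(c^i,e^i)$, $i\ge1$, in the product of $C$ and the unit circle. This product has no isolated points, so every tail of the sequence is dense.

Choose inductively a closed disc $B^i$ that lies within distance $1/i$ of $c^i$ and meets neither $C$ nor the earlier discs. This is possible because $C$ is nowhere dense and the earlier discs miss $c^i$. Every point outside $C$ has a neighborhood that meets at most one disc. Let $\chi^i$ be smooth, positive in the interior of $B^i$ and zero elsewhere, with all derivatives up to order $i$ bounded by $2^{-i}$. Then
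$$G(y,u)=\sum_i\chi^i(y)\big(\langle e^i,u\rangle\big)^2Je^i$$
is smooth. Consider
$$\dot y=z+G(y,u),\qquad\dot z=u.\tag{16}$$

We claim that (16) is equivalent to
$$z=y_1-G(y,y_2),\qquad u=Dz.$$
While $y$ is in the interior of $B^i$, either set of equations implies $\langle e^i,y_1\rangle=\langle e^i,z\rangle$, hence $\langle e^i,y_2\rangle=\langle e^i,u\rangle$, and hence $G(y,y_2)=G(y,u)$. If $y$ is in none of these interiors, both values of $G$ vanish. This proves the claim, so $y$ is a global flat output.

Near a point with $y\notin C$, at most one term of $G$ is present, say the $i$-th. The prolongation of $w^i=\langle e^i,u\rangle$ has a state equivalent to $(y,y_1,\langle e^i,y_2\rangle)$. It is static feedback linearizable, with linearizing output $(\langle e^i,y\rangle,\langle Je^i,y\rangle)$.

Over the interior of $B^i$, the function $w^i$ is forced. Indeed,
$$\partial_u^2f(\eta,\eta)=\big(2\chi^i(y)(\langle e^i,\eta\rangle)^2Je^i,\;0\big),$$
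and the only vector in $\operatorname{im}(\partial_uf)$ with vanishing second block is zero. By the choice of $(c^i,e^i)$, every unit vector is a limit direction at every point with $y\in C$. Lemma 4 completes the proof. $\square$

The complement of $C$ can have arbitrarily small Lebesgue measure. For smooth systems, "open and dense" can therefore not be replaced by "almost everywhere".

**Remark 9.** A total prolongation turns each of (8), (10) and (16) into a control-affine system with two more states. The lower bounds on the depth depend only on the $\sim$-class of the system, so they hold for these control-affine systems too. Furthermore, Lemma 4 excludes arbitrary walks, and adjacency is symmetric. At the points of infinite depth in Theorems 7 and 8, linearization thus remains impossible if integrators may also be removed, as long as one stays within the class (1).

## 5. Application

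The tracking control of Gstöttner et al. (2019) imposes decoupled linear error dynamics of orders $(k_1,r_2)$ or $(r_1,k_2)$. For (8), the generic relative degrees are $K=(1,1)$, so both choices contain a first-order error equation. On the hyperplane $x^1=0$, however,
$$y_1=\big(x^3,\;x^2+(x^3)^2\big)$$
does not depend on the input. The first-order equation then becomes a nontrivial constraint on the state. No control law can impose it on an open set of initial states that meets the hyperplane. Trajectory planning cannot avoid this if $y^1$ has to change sign. By contrast, the $d$ stages in the proof of Theorem 6 are globally defined and permit linear error dynamics of orders $R$ along every reference trajectory.

For (10), no sequence of stages yields a static feedback linearizable system at the origin, but a more general dynamic feedback does. Let $N=1$ and write $(z^0,z^1)=(y,z)$, so that
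$$\dot y=z+(v)^2Jy,\qquad\dot z=u+(v)^2Jz,\qquad v=\langle y,u\rangle+\langle z,z\rangle.$$
With a controller state $\zeta\in\mathbb R^2$ and a new input $\mu\in\mathbb R^2$, put
$$\sigma=\langle y,\zeta\rangle+\langle z,z\rangle,\qquad a=(\sigma)^2,\qquad\lambda=2\sigma\big(\langle y,\mu\rangle+3\langle z,\zeta\rangle\big),$$
and apply
$$u=\zeta-\lambda Jy,\qquad\dot\zeta=\mu+aJ\zeta-2\lambda Jz.\tag{17}$$
In closed loop, $v=\sigma$ and $\dot\sigma=\langle y,\mu\rangle+3\langle z,\zeta\rangle$, so that $\dot a=\lambda$. Differentiation gives
$$\begin{aligned}y_1&=z+aJy,\\ y_2&=\zeta+2aJz-(a)^2y,\\ y_3&=\mu+3aJ\zeta-3(a)^2z-(a)^3Jy.\end{aligned}$$
Since $\sigma=\langle y,y_2\rangle+\langle y_1,y_1\rangle$, the map $(y,z,\zeta)\mapsto(y,y_1,y_2)$ has a polynomial inverse. Thus (17) is a polynomial endogenous dynamic feedback, and choosing $y_3$ as the new input linearizes the closed loop globally. By Theorem 7(c), its dimension is minimal among endogenous feedbacks that linearize near the origin.

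## 6. Conclusion

For analytic $(x,u)$-flat two-input systems, one stage of feedback and prolongation suffices at generic points, and $\#R-n$ stages suffice locally outside a set of codimension at least two. Polynomial $x$-flat examples show that all these stages can be necessary on a hypersurface, and that no finite number need suffice in codimension two. For smooth systems, the exceptional set can have positive measure. At a given point, endogenous dynamic feedback is therefore strictly more powerful than any finite combination of invertible static feedbacks and prolongations. Our lower bounds rely on there being exactly two inputs, and we have not treated systems with more.
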